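# TESTING SIMILAR MEANS AT EVERY ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Ron and Rubinfeld asked for the exact complexity of testing, in the sampling model, whether the means of $m$ distributions over $\{0,\dots,n\}$ lie in an interval of length $\gamma n$. For the domain $\{0,1\}$, and for every domain under the Earth Mover's Distance, we determine this complexity up to a universal constant factor. The result holds simultaneously for all $m$, all $\gamma$, and all distance parameters $\epsilon\le(1-\gamma)/40$. For fixed $\gamma$, it shows that sublinear testing becomes possible at $\epsilon=(0.878\ldots)\gamma(\ln\ln m/\ln m)^2$. When $\epsilon\le\gamma/\ln^2m$ and $m\ge3$, the complexity is
$$\Theta\Big(\frac{m}{\epsilon\ln m}+\frac{(1-\gamma)m}{\epsilon^2\ln^3m}\Big),$$
and this also holds under the $\ell_1$ distance on every domain. In that last setting we cover the remaining $\epsilon\le\gamma$ by bounds that match up to constants in the exponent.

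## 1. Introduction

A collection $\mathcal D=(D_1,\dots,D_m)$ of distributions over $\{0,\dots,n\}$ has *$\gamma$-similar means* if some interval of length $\gamma n$ contains all of its means. It is *$\epsilon$-far* from this property if $\frac1m\sum_i d(D_i,D_i^*)>\epsilon$ whenever $\mathcal D^*$ has the property. Here $d$ is the $\ell_1$ distance or the Earth Mover's Distance (EMD). We scale EMD by $2/n$, so that the two distances agree when $n=1$.

In the *sampling model*, a tester receives independent pairs $(i,j)$ with $i$ uniform and $j\sim D_i$. With probability at least $2/3$, it must accept if $\mathcal D$ has the property and reject if $\mathcal D$ is $\epsilon$-far from it.

Levi, Ron and Rubinfeld [8] introduced this problem. They proved that $(1-\gamma)m^{1-\tilde O(\sqrt{\epsilon/\gamma})}$ samples are necessary and that $\tilde O(\epsilon^{-2})m^{1-\tilde\Omega(\epsilon^2)}$ suffice. For $n=1$ they also gave a tester using $2^{\tilde O(1/\epsilon)}m^{1-\tilde\Omega(\epsilon)}$ samples. They left the exact complexity open.

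The exponent of $m$ is only part of this question. The lower bound of [8] never exceeds $m$, however small $\epsilon$ is. Moreover, bounds that hide factors depending on $\epsilon$ and $\gamma$ do not say what accuracy is attainable with, for example, $m$ samples. We therefore seek bounds whose constants depend on no parameter.

### 1.1. Our Contributions

Throughout the paper,
$$m\ge2,\qquad n\ge1,\qquad 0\le\gamma<1,\qquad 0<\epsilon\le(1-\gamma)/40,$$
and all implied constants are absolute. Every collection is within distance $1-\gamma$ of the property, so only a constant-factor range of nontrivial $\epsilon$ is omitted.

Let $T_r$ be the Chebyshev polynomial of the first kind of degree $r\ge1$, and write $y_+=\max\{y,0\}$. Define
$$\kappa_r=\max_{x\ge1}\frac{x-1}{T_r(x)^2},\qquad \eta_r=\Big(1-\frac{\kappa_r\gamma}{\epsilon}\Big)_+,\qquad \Psi=\sup_{r\ge1}\,(m\eta_r^2)^{1/(2r)},\tag{1.1}$$
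and put
$$L=\ln m,\qquad t=\sqrt{1+\gamma/\epsilon},\qquad k=\min\{t,L\}.$$

RESULTS FOR THE DOMAIN $\{0,1\}$ AND FOR EMD. Our main result is the following.

**THEOREM 1.** *For $n=1$, and for every $n$ under EMD, the sample complexity of testing $\gamma$-similar means is $\Theta(\Phi)$, where*
$$\Phi=\frac m\Psi\Big(\frac1{\epsilon k}+\frac{1-\gamma}{\epsilon^2k^3}\Big).\tag{1.2}$$
*The lower bound also holds for every $n$ under the $\ell_1$ distance.*

The formula has two regimes. Let $r_0$ be the least $r$ with $\kappa_r\gamma<\epsilon$. If $t\le L$, then
$$\Phi=\Theta\Big(\frac{r_0}{(\gamma+\epsilon)^2}\min\Big\{\eta_{r_0}^{-1/r_0}\,m^{1-\frac1{2r_0}},\ m^{1-\frac1{2r_0+2}}\Big\}\Big).\tag{1.3}$$
Thus the exponent of $m$ jumps when $\epsilon/\gamma$ crosses $\kappa_1=1/4$, $\kappa_2=0.0566\ldots$, and so on. The bound remains tight arbitrarily close to each jump. For example, if $\epsilon=(1+\eta)\gamma/4$ with $0<\eta\le1$, the complexity is $\Theta(\gamma^{-2}\min\{\sqrt m/\eta,\ m^{3/4}\})$.

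If $t\ge L$, the jumps disappear and
$$\Phi=\Theta\Big(\frac m{\epsilon L}+\frac{(1-\gamma)m}{\epsilon^2L^3}\Big).\tag{1.4}$$

Since the constants are universal, we can locate the point at which sublinear testing becomes possible.

**COROLLARY 2.** *Let $\alpha_*=2\max_{y>0}(y/\cosh y)^2=0.878\ldots$. Fix $\gamma\in(0,1)$ and $\alpha>0$, and let $\epsilon=\alpha\gamma(\ln\ln m/\ln m)^2$. For $n=1$, and for every $n$ under EMD, the sample complexity as $m\to\infty$ is*
$$m\,(\ln m)^{1-\sqrt{\alpha/\alpha_*}+o(1)}.$$
*It is therefore sublinear for $\alpha>\alpha_*$ and superlinear for $\alpha<\alpha_*$.*

RESULTS FOR GENERAL DOMAINS. When $n>1$, the $\ell_1$ distance to the property is not determined by the means. This has no effect in the regime $t\ge L$, but it changes the other regime.

**THEOREM 3.** *Let $\epsilon\le\gamma$, let $n$ be arbitrary, and let $S$ be the sample complexity under the $\ell_1$ distance.*

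1. *If $t\ge L$, then $S=\Theta\big(\frac m{\epsilon L}+\frac{(1-\gamma)m}{\epsilon^2L^3}\big)$.*
2. *If $t\le L$, put $\ell=1+\ln\min\{n,1/\gamma\}$ and $\Gamma=\sqrt{L/t}+L/(t\ell)$. For absolute constants $C_1,C_2>0$,*
$$\Omega\Big(\frac{mt}{\gamma^2}e^{-C_1\Gamma}\Big)\le S\le O\Big(\frac{mt}{\gamma^2}e^{-C_2\Gamma}\Big).$$

It is asked in [8] whether the complexity can be made to depend on $\epsilon/\gamma$ rather than on $\epsilon$. For $n=1$, the exponent of $m$ does depend only on this ratio. For large $n$ and $\epsilon\le\gamma$, it also depends on $\ln(1/\gamma)$.

TECHNIQUES. Our testers estimate the average of a squared Chebyshev polynomial over the means, for each candidate position of the interval. A few outlying means can make the variance of this estimate very large, and a union bound over positions would lose more than a constant factor. For small degrees, we screen for outliers and then control all positions through a single vector of moments. For large degrees, we first confine the position to a short range. We then bound the variance through the growth of $T_r$ in the complex plane.

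For the lower bound with $t\le L$, we mix two moment-matching constructions of consecutive degrees. For $t\ge L$, we match only $\Theta(L)$ moments, in a window of width $\Theta(\epsilon L^2)$ at one end of the interval.

### 1.2. Related Work

The closest work is [8], and the model comes from [7]. For $n=1$ and $\gamma=0$ the problem is equivalence testing for a collection, for which optimal bounds are due to Diakonikolas and Kane [3]. Gao, Xu, Zheng and Li [4] study similar means with quantum access and use [8] as their classical benchmark. The report [9] lists a moment-matching lower bound in the quantum sampling model. We know of no published improvement of the classical sampling bounds of [8] for $\epsilon\le\gamma$.

Carpentier, Delattre, Roquain and Verzelen [2] show that the minimum of $m$ Gaussian means, when attained by a constant fraction of them, can be estimated at the optimal rate $(\log m)^{-3/2}$. They invert tests based on the growth of Chebyshev polynomials outside an interval. The factor $L^3$ in (1.4) has the same origin. Juditsky and Nemirovski [5] study the related problem of testing positivity of a signal.

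Learning the distribution of the biases of $m$ coins is studied in [11], and testing it against a given distribution in [6]. With $s$ tosses per coin, for $s$ between $\log m$ and a small power of $m$, the optimal accuracy in both tasks is $1/\sqrt{s\log m}$. This corresponds to $m/(\epsilon^2\log m)$ samples, which for fixed $\gamma$ exceeds (1.4) by a factor of order $\log^2m$.

Several of our tools are standard. Matching moments by giving the roots of a polynomial $f$ the weights $1/|f'|$ is due to Valiant and Valiant [10]. It was applied to this problem in [8] with a different polynomial. Expansions of the $\chi^2$-divergence in moment differences appear in [1, 6]. Unbiased estimation of polynomials is used in [1, 12], and in [1] it follows a rough localization on a separate sample.

### 1.3. Further Research

Three cases remain open. We do not treat $(1-\gamma)/40<\epsilon<1-\gamma$. Under the $\ell_1$ distance with $n>1$, we do not determine the constants in the exponent of Theorem 3(2). In that setting, for $\gamma<\epsilon$, we prove only the lower bound of Theorem 1.

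## 2. Preliminaries

Let $m_0$ denote a sufficiently large absolute constant. Write $\mu(D_i)$ for the mean of $D_i$, and call $z_i=2\mu(D_i)/n-1\in[-1,1]$ its *bias*. The property says that $|z_i-c|\le\gamma$ for all $i$, for some center $c$. The center can always be taken in $[\gamma-1,1-\gamma]$. Define
$$\operatorname{dist}(z)=\min_c\frac1m\sum_i(|z_i-c|-\gamma)_+.\tag{2.1}$$
This is the distance to the property under EMD [8, Section 5]. Changing a bias by $d$ costs at least $d$ in $\ell_1$, so (2.1) is also a lower bound on the $\ell_1$ distance. Two biases that differ by $2\gamma+d$ contribute at least $d$ to the sum in (2.1), for every $c$.

COINS AND ROUNDS. Replace a sample $(i,j)$ by $(i,+1)$ with probability $j/n$, and by $(i,-1)$ otherwise. This turns $D_i$ into a $\pm1$ *coin* with mean $z_i$. A *round of intensity $\lambda$* consists of $\operatorname{Poi}(2\lambda m)$ samples. In a round, the numbers $H_i^\pm$ of outcomes $(i,\pm1)$ are independent Poisson variables with means $\lambda(1\pm z_i)$. If $\lambda m\ge1$, stopping a round after $O(\lambda m)$ samples adds at most $0.01$ to the error probability.

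CHEBYSHEV POLYNOMIALS. Recall that $T_r(\cos y)=\cos ry$ and $T_r(\cosh y)=\cosh ry$. On $[1,\infty)$, the polynomial $T_r$ is increasing and convex, and
$$T_{r+s}(x)\ge T_r(x)T_s(x),\qquad T_r(x)\ge x^r,\qquad 1+r^2(x-1)\le T_r(x)\le\cosh\big(r\sqrt{2(x-1)}\big).\tag{2.2}$$
By the definition of $\kappa_r$,
$$(|x|-1)_+\le\kappa_rT_r(x)^2\qquad\text{for all real }x.\tag{2.3}$$
Let $a_r$ be a point attaining the maximum that defines $\kappa_r$.

**LEMMA 1.**

1. *The sequence $r^2\kappa_r$ is nonincreasing, lies in $[1/5,1/4]$, and tends to $\alpha_*/4$. Consequently $\kappa_{r-1}/5\le\kappa_r\le(1-1/r)\kappa_{r-1}$ for $r\ge2$.*
2. *We have $T_r(a_r)\le2$, and hence $\kappa_r\le a_r-1\le4\kappa_r$.*
3. *We have $t/3\le r_0\le2t$ and $\eta_{r_0+1}\ge1/(r_0+1)$.*
4. *Let $\Psi_0=\max\{(m\eta_{r_0}^2)^{1/(2r_0)},\,m^{1/(2r_0+2)}\}$. Then $\max\{1,\Psi_0/2\}\le\Psi\le\Psi_0\le e^{3L/(2t)}$.*

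*Proof.* Substituting $x=\cosh(y/r)$ gives
$$r^2\kappa_r=\max_{y\ge0}\frac{2r^2\sinh^2(y/(2r))}{\cosh^2y}.$$
As $r$ grows, these functions decrease to $y^2/(2\cosh^2y)$. They vanish at infinity, so the convergence is uniform by Dini's theorem. The limit exceeds $1/5$ at $y=1$, and $\kappa_1=1/4$. This proves Item 1.

At the maximizer, $T_r(a_r)=2(a_r-1)T_r'(a_r)$. By convexity the right side is at least $2(T_r(a_r)-1)$, which gives Item 2.

We have $\gamma/\epsilon<1/\kappa_{r_0}\le5r_0^2$ and $\kappa_{\lceil t\rceil}\gamma<\epsilon$. Together with Item 1, these give Item 3.

In the supremum defining $\Psi$, the terms with $r<r_0$ vanish, and those with $r>r_0$ are at most $m^{1/(2r_0+2)}$. By Item 3, the term with $r=r_0+1$ is at least half of this value. The terms tend to $1$ as $r\to\infty$. Finally, $\Psi_0\le m^{1/(2r_0)}\le e^{3L/(2t)}$. □

Since $\epsilon t^2=\gamma+\epsilon$, for $t\le L$ we have
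$$\Phi=\frac{(1+\epsilon)mt}{(\gamma+\epsilon)^2\Psi}.\tag{2.4}$$
Equations (1.3) and (1.4) now follow from Lemma 1. Also, $\Phi=\Theta((1-\gamma)/\epsilon^2)$ whenever $m$ is bounded by an absolute constant.

*Proof of Corollary 2, given Theorem 1.* For large $m$ we have $t\le L$ and $t=L^{1+o(1)}$. Lemma 1(1) gives $2r_0=(1+o(1))\sqrt{\alpha_*/\alpha}\,L/\ln L$. Since $m^{1/(2r_0+2)}\le\Psi_0\le m^{1/(2r_0)}$, we get $\Psi=L^{\sqrt{\alpha/\alpha_*}+o(1)}$. Now apply (2.4). □

## 3. Results for the Domain $\{0,1\}$ and for EMD

In this section we prove Theorem 1, beginning with the lower bound.

### 3.1. A Lower Bound

We use two lemmas, proved in Subsections 3.1.1 and 3.1.2. The first supplies distributions with matching moments.

**LEMMA 2.** *For every integer $r\ge1$ and real $a>1$ there are symmetric, finitely supported distributions $P_{r,a}$ on $[-1,1]$ and $Q_{r,a}$ on $[-1,1]\cup\{\pm a\}$ whose first $2r+1$ moments agree, and such that*
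$$Q_{r,a}(\{-a,a\})=T_r(a)^{-2}.$$
*If $a=a_r$, each point $\cos(j\pi/r)$ with $0\le j\le r$ has $P_{r,a}$-mass at least $1/(14r^3)$.*

Fix two domain elements to serve as the outcomes of a coin. Unless stated otherwise, they are $0$ and $n$. A distribution on $[-1,1]$ then defines a random collection, obtained by drawing the means of $m$ coins from it independently. Call a pair $(P,Q)$ *valid* if the collection drawn from $P$ always has the property, and the one drawn from $Q$ is $\epsilon$-far with probability at least $0.95$.

**LEMMA 3.** *Let $(P,Q)$ be valid, with $P(\{z_0\})\ge\beta>0$ for some $|z_0|<1$. Put $\Delta_j=\mathrm E_Q(z-z_0)^j-\mathrm E_P(z-z_0)^j$. Suppose that, for some $r\ge1$, $W>0$ and $\theta\in[0,1]$,*

- *$\Delta_j=0$ for $j<2r$;*
- *$|\Delta_j|\le2\theta W^j$ for $j\in\{2r,2r+1\}$;*
- *$|\Delta_j|\le2W^j$ for all $j$.*

*If $0<q\le1/2$ satisfies*
$$\frac m\beta\big(\theta^2q^{2r}+q^{2r+2}\big)\le\frac1{800},\tag{3.1}$$
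*then every tester takes $\Omega(mrq(1-z_0^2)/W^2)$ samples.*

*Proof of the lower bound in Theorem 1.* Our far instances satisfy $\operatorname{dist}(z)>\epsilon$. The proof therefore applies to both distances and to every $n$.

*Case 1: $m\le m_0$.* Give $\lfloor m/2\rfloor$ coins bias $-\gamma$. Give the others bias $\gamma$ in one collection and $\gamma+4\epsilon$ in a second. The first collection has the property, and the second has $\operatorname{dist}(z)\ge4\epsilon/3$. The $\chi^2$-divergence between single samples is at most $16\epsilon^2/(1-\gamma^2)$. Hence $\Omega((1-\gamma)/\epsilon^2)=\Omega(\Phi)$ samples are needed.

*Case 2: $m>m_0$ and $t\ge L$.* Put
$$r=\lfloor L/10\rfloor,\qquad b=10\epsilon/\kappa_r=\Theta(\epsilon L^2),\qquad z_0=\gamma-b.$$
Then $b\le\epsilon L^2/2\le(\gamma+\epsilon)/2\le\gamma$. Let both $P$ and $Q$ put mass $1/4$ at $-\gamma$ and mass $1/4$ at $z_0$. Their remaining halves are the images of $P_{r,a_r}$ and $Q_{r,a_r}$, respectively, under $x\mapsto z_0+bx$.

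The support of $P$ lies in $[-\gamma,\gamma]$. That of $Q$ lies in $[-1,1]$, because $b(a_r-1)\le40\epsilon$. Under $Q$, the point $\gamma+b(a_r-1)$ has mass $p=\frac14T_r(a_r)^{-2}\in[\frac1{16},\frac14]$. With probability at least $0.95$, at least $pm/2$ coins have this bias and at least $pm/2$ have bias $-\gamma$. In that event
$$\operatorname{dist}(z)\ge pb(a_r-1)/2=b\kappa_r/8>\epsilon.$$
So the pair is valid.

Apply Lemma 3 with $\beta=1/4$, $\theta=0$, $W=2b$ and $q=e^{-10}$. Condition (3.1) holds because $q^{2r+2}\le m^{-2}$. Since $1-z_0^2\ge1-\gamma+b$, the resulting bound is $\Omega(mr(1-\gamma+b)/b^2)=\Omega(\Phi)$.

*Case 3: $m>m_0$ and $t\le L$.* Put $\xi=1000/\sqrt m\le1$ and $\epsilon'=(1+\xi)\epsilon$. Let $r$ and $\eta'_j$ be the quantities $r_0$ and $\eta_j$ defined with $\epsilon'$ in place of $\epsilon$. By Lemma 1, $r=\Theta(t)$. Also $\eta'_j\le\eta_j+\xi$, so
$$\sqrt m\,\eta'_j\le\Psi^j+1000\le1001\Psi^j\qquad(j\ge1).\tag{3.2}$$

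For $j\ge1$, let $(P^j,Q^j)$ be the image of $(P_{j,a_j},Q_{j,a_j})$ under $x\mapsto\gamma x$, and put $d_j=\kappa_j\gamma$. Put $d_0=2\epsilon'$, let $P^0$ be the point mass at $0$, and let $Q^0$ be uniform on $\pm(\gamma+d_0)$. For every $j\ge0$, the first $2j+1$ moments of $P^j$ and $Q^j$ agree. Moreover, $Q^j$ is supported on $|z|\le\gamma+4d_j$, and $\mathrm E_{Q^j}(|z|-\gamma)_+=d_j$.

By the choice of $r$ and Lemma 1,
$$d_r<\epsilon'\le d_{r-1}\le5\epsilon',\qquad d_{r-1}-d_r\ge\epsilon'/r.$$
Define
$$\theta=\frac{\epsilon'-d_r}{d_{r-1}-d_r},\qquad P=\theta P^{r-1}+(1-\theta)P^r,\qquad Q=\theta Q^{r-1}+(1-\theta)Q^r.$$
Then $0<\theta\le\min\{1,r\eta'_r\}$. The distribution $P$ is supported on $[-\gamma,\gamma]$. The distribution $Q$ is supported on $|z|\le\gamma+40\epsilon\le1$ and satisfies $\mathrm E_Q(|z|-\gamma)_+=\epsilon'$.

Outside $[-\gamma,\gamma]$, the symmetric distribution $Q$ has at most four atoms. By Chebyshev's inequality, with probability at least $0.96$ each of them receives at least its expected number of coins minus $5\sqrt m$. Pairing coins at opposite atoms then gives
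$$\operatorname{dist}(z)\ge\epsilon'-4\cdot40\epsilon\cdot5/\sqrt m>\epsilon.$$
So the pair is valid.

One component $P^j$, with $j\in\{r-1,r\}$, has weight at least $1/2$ in $P$. Let $z_0$ be an atom of that component nearest to $0$. By Lemma 2, we may take $\beta=1/(28r^3)$. We also have $|z_0|\le1/2$:

- If $j$ is even, then $z_0=0$.
- If $j\ge3$ is odd, then $|z_0|=\gamma\sin(\pi/(2j))\le1/2$.
- If $j=1$, then $|z_0|=\gamma$ and $r\le2$. Hence $\gamma<20\epsilon'\le1-\gamma$.

Apply Lemma 3 with $W=40(\gamma+\epsilon)$ and $q=\rho/\Psi$, for a small constant $\rho$. By (3.2) and $\eta'_{r+1}\ge1/(r+1)$,
$$\sqrt m\,\theta\le1001r\Psi^r,\qquad \sqrt m\le1001(r+1)\Psi^{r+1}.$$
The left side of (3.1) is therefore $O(r^5\rho^{2r})$. If $\rho$ is small enough, this is at most $1/800$ for every $r\ge1$. We obtain the bound $\Omega(mr/((\gamma+\epsilon)^2\Psi))$, which is $\Omega(\Phi)$ by (2.4). □

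#### 3.1.1. Proof of Lemma 2

Consider the odd polynomial
$$f(x)=(x^2-a^2)(x^2-1)T_{2r}'(x).$$
Its $2r+3$ roots are simple. They are $\pm a$ and the points $\cos(j\pi/(2r))$ for $0\le j\le2r$. Comparing leading coefficients in the Lagrange interpolation of $x^s$ at these roots gives
$$\sum_{x:f(x)=0}\frac{x^s}{f'(x)}=0\qquad(0\le s\le2r+1).\tag{3.3}$$

The sign of $f'$ alternates along the roots. It is negative at the points with even $j$, where $T_r^2=1$. It is positive at $\pm a$ and at the points with odd $j$, where $T_r=0$.

Give each root weight $1/|f'(x)|$. Normalize the weights of the roots with negative derivative to obtain $P_{r,a}$, and those of the other roots to obtain $Q_{r,a}$. Both distributions are symmetric. By (3.3), the normalizing factors coincide and the first $2r+1$ moments agree. Taking the expectation of $T_r^2$ under both yields $1=Q_{r,a}(\{\pm a\})T_r(a)^2$.

Chebyshev's differential equation gives $((x^2-1)T'_{2r})'=xT'_{2r}+4r^2T_{2r}$. Thus $|f'(x)|$ equals $4r^2(a^2-x^2)$ at the roots in $(-1,1)$, and $8r^2(a^2-1)$ at $\pm1$. For $a=a_r\ge1+1/(5r^2)$, the masses of the $r+1$ atoms of $P_{r,a}$ therefore differ by a factor of at most $2a^2/(a^2-1)\le7r^2$. Each is at least $1/(14r^3)$. □

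#### 3.1.2. Proof of Lemma 3

Consider a round of intensity $\lambda=rq(1-z_0^2)/(eW^2)$, and put $\Lambda=2\lambda/(1-z_0^2)$. Let $p_z$ be the law of the two counts of a coin with mean $z$. Summing the Poisson probabilities gives
$$\sum_h\frac{p_z(h)p_{z'}(h)}{p_{z_0}(h)}=\exp\big(\Lambda(z-z_0)(z'-z_0)\big).$$
Let $p_P$ and $p_Q$ be the mixtures of $p_z$ under $P$ and $Q$. Since $p_P\ge\beta p_{z_0}$, expanding the exponential gives
$$\chi^2(p_Q\|p_P)\le\frac1\beta\sum_j\frac{\Lambda^j\Delta_j^2}{j!}\le\frac8\beta\big(\theta^2q^{2r}+q^{2r+2}\big)\le\frac1{100m}.$$
Here we used $(\Lambda W^2)^j/j!\le(e\Lambda W^2/j)^j\le q^j$ for $j\ge2r$.

The counts are a sufficient statistic, and they are independent across coins. The KL-divergence between the two entire rounds is thus at most $1/100$, so their total variation distance is less than $0.1$.

Suppose a tester uses $s$ samples, where $1\le s\le\lambda m/20$. The round supplies $s$ samples with probability at least $0.95$. Run the tester if it does, and reject otherwise. The acceptance probability is at least $2/3-0.05$ under $P$ and at most $1/3+0.05$ under $Q$. This contradicts the bound on total variation. □

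### 3.2. An Upper Bound

We reduce testing to the following *interval problem*. Its parameters are a degree $r$, a gap $\eta\in(0,1]$, and a closed interval $\mathcal C$ of candidate centers. For $\gamma>0$, put
$$F(c)=\frac1m\sum_{i=1}^mT_r\Big(\frac{z_i-c}\gamma\Big)^2.$$
With error probability at most $0.2$, we must distinguish between:

- YES: some $c\in\mathcal C$ satisfies $|z_i-c|\le\gamma$ for all $i$. In particular, $F(c)\le1$.
- NO: $F(c)\ge1+\eta$ for every $c\in\mathcal C$.

We use two choices of $\mathcal C$. Each comes with a number $v$ that controls the variance of coins near the endpoints $c\pm\gamma$.

- The *global choice* is $\mathcal C=[\gamma-1,1-\gamma]$, with $v=2(1-\gamma)$.
- The *local choice* at $c_0\in[-1,1]$ is $\mathcal C=[c_0-2\gamma,c_0+2\gamma]\cap[\gamma-1,1-\gamma]$, with $v=1-|c_0|+3\gamma$.

In both cases,
$$1-|c\pm\gamma|\le v\qquad\text{for all }c\in\mathcal C.\tag{3.4}$$

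A collection with the property is a YES instance under the global choice. For the local choice, we let $c_0$ be the average of $O(1/\gamma^2)$ preliminary coin outcomes. With probability at least $0.95$, it is within $\gamma$ of $\frac1m\sum_i z_i$. In that event, a collection with the property is again a YES instance.

The next two lemmas are proved in Subsections 3.2.2 and 3.2.3.

**LEMMA 4.** *There is an absolute constant $K\ge3$ for which the following holds. Suppose that $m\ge m_0$, that $m\eta^2\ge\sqrt m$, and that $R:=(m\eta^2)^{1/(2r)}\ge K$. Under the local choice, the interval problem can be solved with $O(mrv/(\gamma^2R))$ samples.*

**LEMMA 5.** *Suppose that $m\ge m_0$, $r\ge L$ and $\eta=1$. Under either choice, the interval problem can be solved with*
$$O\Big(\frac{mr^2}{\gamma L}+\frac{mvr^4}{\gamma^2L^3}\Big)$$
*samples.*

*Proof of the upper bound in Theorem 1.* We may assume $m\ge m_0$. Otherwise, replace each distribution by $m_0$ copies, and simulate samples by attaching a random copy number. This preserves the distance to the property and changes $\Phi$ by a constant factor.

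We may also assume $\gamma\ge\epsilon/2$. Otherwise, test with parameters $(\epsilon/2,\epsilon/2)$ in place of $(\gamma,\epsilon)$. This preserves the property and decreases (2.1) by at most $\epsilon/2$. For both pairs of parameters, $\Phi=\Theta(\sqrt m/\epsilon^2)$.

By (2.3), an $\epsilon$-far collection satisfies
$$F(c)\ge\frac\epsilon{\kappa_r\gamma}\qquad\text{for all }c.\tag{3.5}$$
For $r\ge r_0$, the right side equals $1/(1-\eta_r)\ge1+\eta_r$.

Suppose first that $\Psi_0\ge2K$. Then $t\le L$, by Lemma 1(4). Choose $r$ and $\eta$ according to which term attains the maximum defining $\Psi_0$:

- For the first term, take $r=r_0$ and $\eta=\eta_{r_0}$. Then $m\eta^2\ge m^{r_0/(r_0+1)}\ge\sqrt m$.
- For the second, take $r=r_0+1$ and $\eta=1/r\le\eta_r$. Then $m\eta^2\ge m/(2L+1)^2\ge\sqrt m$.

In both cases $R\ge\Psi_0/2\ge K$, and far collections are NO instances. Since $v\le4$, Lemma 4 gives a tester with $O(mt/(\gamma^2\Psi))$ samples, including the preliminary ones. By (2.4), this is $O(\Phi)$.

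Now suppose that $\Psi_0<2K$. Then $\Psi=\Theta(1)$. Since $m^{1/(2r_0+2)}<2K$, we have $L=O(t)$ and so $k=\Theta(L)$. Take $r=\lceil\max\{t,L\}\rceil$, for which $r^2=O(\gamma/\epsilon)$. The right side of (3.5) is at least $4$. Lemma 5 with the global choice gives a tester with
$$O\Big(\frac m{\epsilon L}+\frac{(1-\gamma)m}{\epsilon^2L^3}\Big)=O(\Phi)$$
samples. □

#### 3.2.1. Estimating a Polynomial

Let $G$ be a standard complex Gaussian, so that $|G|^2$ is exponential with mean $1$.

**LEMMA 6.** *Let $f$ be a real polynomial. In a round of intensity $\lambda$, either count $H_i^\pm$ yields an unbiased estimator of $f(z_i)$ that is linear in $f$. Its second moment is*
$$\mathrm E\big|f\big(z_i+\sqrt{(1\pm z_i)/\lambda}\;G\big)\big|^2.$$

*Proof.* For $H\sim\operatorname{Poi}(\alpha)$, estimate $\alpha^j$ by $H(H-1)\cdots(H-j+1)$, and extend linearly. These unbiased estimators have exponential generating function $(1+s)^H$, and
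$$\mathrm E\big[(1+s)^H(1+s')^H\big]=e^{\alpha(s+s'+ss')}=\mathrm E\big[e^{s(\alpha+\sqrt\alpha G)}e^{s'(\alpha+\sqrt\alpha\,\overline G)}\big].$$
Comparing coefficients shows that the estimator of a real polynomial $g(\alpha)$ has second moment $\mathrm E|g(\alpha+\sqrt\alpha G)|^2$. Now substitute $\alpha=\lambda(1\pm z_i)$ and use the symmetry of $G$. □

Below, $\hat F(c)$ denotes the estimate of $F(c)$ obtained by applying Lemma 6 to each summand.

#### 3.2.2. Proof of Lemma 4

Exchanging the two outcomes if necessary, assume $c_0\le0$. Let $B$ be a large absolute constant, and put
$$K=16B^2,\qquad N=2r,\qquad X=R/B,\qquad x_i=(z_i-c_0)/\gamma.$$

> **Algorithm 1** (small degree)
>
> 1. Take a round of intensity $\lambda=B^2Nv/(\gamma^2R)$.
> 2. Let $\hat x_i=(H_i^+/\lambda-1-c_0)/\gamma$. If some $|\hat x_i|>X/2$, REJECT.
> 3. Compute $\hat F$ from the counts $H_i^+$. ACCEPT if $\min_{c\in\mathcal C}\hat F(c)\le1+\eta/4$, and REJECT otherwise.

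The number of samples is as claimed. Since $1+z_i\le v(1+|x_i|)$, the variance $\sigma_i^2=(1+z_i)/(\lambda\gamma^2)$ of $\hat x_i$ satisfies
$$N\sigma_i^2\le X(1+|x_i|)/B.\tag{3.6}$$

*Step 2.* If some $|x_i|>X$, Chebyshev's inequality shows that this step rejects except with probability $4\sigma_i^2/x_i^2\le4/B$.

In a YES instance, $|x_i|\le3\le X/4$ and $\mathrm E H_i^+\le\lambda v$. Put $y=v/\gamma\ge1$. Coin $i$ causes rejection only if $H_i^+$ deviates from its mean by at least $u=\lambda\gamma X/4=BNy/4$. Bennett's inequality for $H\sim\operatorname{Poi}(\alpha)$ gives
$$\Pr[|H-\alpha|\ge u]\le2\exp\big(-\tfrac u2\ln(1+u/\alpha)\big).$$
The function $y\ln(1+X/(4y))$ increases with $y$, and $X/4\ge\sqrt R$. Hence coin $i$ causes rejection with probability at most
$$2\exp\Big(-\frac{BN}8\,y\ln\Big(1+\frac X{4y}\Big)\Big)\le2R^{-BN/16}\le2m^{-B/32}.$$
By a union bound, Step 2 rejects a YES instance with probability at most $0.01$.

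*Step 3.* It remains to analyze inputs for which $|x_i|\le X$ for all $i$. Let $M_j=\frac1m\sum_i x_i^j$, let $\hat M_j$ be its estimate from Lemma 6, and put $A=1+M_N$. Recall that $N$ is even. For $j\le N$, Equation (3.6) gives
$$\mathrm E|x_i+\sigma_iG|^{2j}\le1+4^N\big(x_i^{2N}+N!\,\sigma_i^{2N}\big)\le(16X)^N(1+x_i^N).$$
Since $R^N=m\eta^2$, it follows that
$$\operatorname{Var}\hat M_j\le(16X)^NA/m=(16/B)^N\eta^2A.$$
Thus, except with probability $N(16/\sqrt B)^N\le0.01$,
$$|\hat M_j-M_j|\le B^{-N/4}\eta A\qquad\text{for all }j\le N.\tag{3.7}$$

For $c\in\mathcal C$, put $s=(c-c_0)/\gamma\in[-2,2]$. Then $F(c)$ is the average of $T_r(x_i-s)^2$. The absolute values of the coefficients of $T_r$ sum to at most $3^r$, so those of $T_r(x-s)^2$ sum to at most $9^N$. Also $|x|\le3\max\{1,|x-s|\}$, which with (2.2) gives $A\le4^N(1+F(c))$. For large $B$, Equation (3.7) therefore implies, simultaneously for all $c\in\mathcal C$,
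$$|\hat F(c)-F(c)|\le(36B^{-1/4})^N\eta(1+F(c))\le\frac\eta8(1+F(c)).$$
If $F(c)\le1$, then $\hat F(c)\le1+\eta/4$. If $F(c)\ge1+\eta$, then $\hat F(c)\ge1+5\eta/8$. So Step 3 gives the correct answer. □

#### 3.2.3. Proof of Lemma 5

Here the degree may be arbitrarily large compared with $m$, and bounds on coefficients are too weak. We use instead the Bernstein-type inequality
$$|T_r(x+\xi)|\le\exp\Big(\frac{r|\xi|}{\sqrt{1-x^2}}\Big)\qquad(-1<x<1,\ \xi\in\mathbb C).\tag{3.8}$$
To verify it, write $x+\xi=\cos(a+\mathrm ib)$ with $a$ real and $b\ge0$. Then $|T_r(x+\xi)|\le e^{rb}$. For $s>0$ we have $|s+\xi|\le s+\operatorname{Re}\xi+|\xi|^2/(2s)$, and hence
$$2+b^2\le2\cosh b=|1+x+\xi|+|1-x-\xi|\le2+\frac{|\xi|^2}{1-x^2}.$$

Let $\delta$ be a small absolute constant, and put
$$\omega=L^2/r^2\le1,\qquad w=\gamma\omega,\qquad \lambda=\frac{L(v+w)}{\delta^3w^2}=\delta^{-3}\Big(\frac{r^2}{\gamma L}+\frac{vr^4}{\gamma^2L^3}\Big).$$

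> **Algorithm 2** (large degree)
>
> 1. Take a round of intensity $\lambda$. Let $\hat z_i$ be the average outcome of coin $i$, or $0$ if it has no samples. Form the interval $\mathcal C'=\{c\in\mathcal C:\max_i|\hat z_i-c|\le\gamma+\delta w\}$.
> 2. If $\mathcal C'$ is empty, REJECT. If its length is at least $6\delta w$, ACCEPT.
> 3. Choose a grid of $O(L^2)$ points of $\mathcal C'$ such that every point of $\mathcal C'$ is within $\gamma/(8r^2)$ of the grid.
> 4. Take a fresh round of intensity $\lambda$. Compute $\hat F$ using $H_i^+$ if $\hat z_i\le0$ and $H_i^-$ otherwise. ACCEPT if $\hat F(c)\le1.6$ at some grid point, and REJECT otherwise.

*The first round.* Since $\lambda\ge\delta^{-3}L$, every coin receives at least $\lambda$ samples with probability $1-O(1/m)$. An outcome of coin $i$ has variance at most $2(1-|z_i|)$. By Bernstein's inequality, with probability $1-O(1/m)$ every $i$ satisfies
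$$|\hat z_i-z_i|\le C\Big(\sqrt{(1-|z_i|)L/\lambda}+L/\lambda\Big)\le\frac12,\tag{3.9}$$
where $C$ does not depend on $\delta$. Fix an outcome of the first round for which this holds.

For $c\in\mathcal C$, let $d_i=\big||z_i-c|-\gamma\big|$ be the distance from $z_i$ to the nearer endpoint $c\pm\gamma$. By (3.4),
$$1-|z_i|\le v+d_i\le(v+w)(1+d_i/w).\tag{3.10}$$
For small $\delta$, Equation (3.9) now gives $|\hat z_i-z_i|\le\delta(w+d_i)$. This has two consequences. A center witnessing a YES instance belongs to $\mathcal C'$. Also, every $c\in\mathcal C'$ satisfies
$$|z_i-c|\le\gamma+3\delta w\qquad\text{for all }i.\tag{3.11}$$
If $\mathcal C'$ has length at least $6\delta w$, applying (3.11) at its two ends shows that its midpoint witnesses a YES instance. Hence Step 2 makes no error.

*The second round.* Fix a grid point $c$ and a coin $i$, and let $x=(z_i-c)/\gamma$. By Lemma 6, the estimate of $T_r(x)^2$ has second moment $\mathrm E|T_r(x+\sigma G)|^4$, where $\sigma^2=(1\pm z_i)/(\lambda\gamma^2)$. Since $|\hat z_i-z_i|\le1/2$, the chosen sign satisfies $1\pm z_i\le3(1-|z_i|)$.

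Let $x'$ be the point of $[-1+\delta\omega,1-\delta\omega]$ nearest to $x$, and put $u=1-|x'|\ge\delta\omega$. By (3.11), we have $|x-x'|\le4\delta\omega$ and $d_i\le3\gamma u$. Equation (3.10) gives
$$\sigma^2\le\frac{3\delta^3\omega}L(\omega+3u)\le\frac{12\delta^2\omega u}L.$$
For $\delta\le1/12$, we conclude that
$$\frac{r|x-x'|}{\sqrt u}\le4\sqrt\delta\,L,\qquad \frac{r\sigma}{\sqrt u}\le\sqrt{\delta L}.$$
Apply (3.8) at $x'$, noting that $1-x'^2\ge u$. For small $\delta$,
$$\mathrm E|T_r(x+\sigma G)|^4\le e^{16\sqrt\delta L}\,\mathrm E e^{4\sqrt{\delta L}|G|}\le e^{(16\sqrt\delta+8\delta)L}\,\mathrm E e^{|G|^2/2}\le2\sqrt m.$$

Thus $\operatorname{Var}\hat F(c)\le2/\sqrt m$. With probability $1-O(L^2/\sqrt m)$, the estimates at all grid points have error at most $0.3$. In a NO instance they are then all at least $1.7$. In a YES instance, some grid point satisfies
$$F(c)\le T_r\big(1+1/(8r^2)\big)^2\le\cosh^2(1/2)<1.3,$$
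so the algorithm accepts. □

## 4. Results for General Domains

In this section we prove Theorem 3. The distance is $\ell_1$ and $\epsilon\le\gamma$, so that $\gamma/\epsilon\le t^2\le2\gamma/\epsilon$.

### 4.1. A Lower Bound

As observed in [8], moving a mean toward a nearby end of the domain can be expensive in $\ell_1$. We use this to build far collections in which only a small fraction of the means lie outside the interval.

*Proof of the lower bounds in Theorem 3.* Item 1 follows from Theorem 1 and (1.4).

For Item 2, put $u=\min\{\sqrt{L/t},\ell\}$, so that $1\le u\le L/(tu)\le\Gamma$. Let $u_0$ be a large absolute constant. If $u\le u_0$, then $\Psi\le e^{3L/(2t)}\le e^{3u_0\Gamma/2}$, and the claim follows from Theorem 1 and (2.4).

Assume $u>u_0$. We have $n\ge e^{u-1}$ and $\gamma\le e^{1-u}$. Choose $h\in[e^{-u/2},2e^{-u/2}]$ such that $hn$ is an integer, and put
$$g=\gamma/h\le1/10,\qquad a=1+8\epsilon/\gamma\le9,\qquad r=\lfloor tu/50\rfloor.$$
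Use $0$ and $hn$ as the two outcomes. A coin with mean $y$ then represents a distribution with bias $h(1+y)-1$. Let $P$ and $Q$ each put mass $1/2$ at $-g$. Their remaining halves are the images of $P_{r,a}$ and $Q_{r,a}$ under $x\mapsto gx$. Every collection drawn from $P$ has the property.

By (2.2), $T_r(a)^2\le e^{12r/t}\le e^{u/4}$. Hence $Q(\{ga\})\ge e^{-u/4}/4\ge h$. Also $mh\ge e^{u^2-u/2}$, which is large. With probability at least $0.95$, a collection drawn from $Q$ therefore contains at least $m/3$ coins at $-g$ and at least $hm/2$ coins at $ga$.

The biases of these two groups differ by $2\gamma+8\epsilon$. To obtain the property, one must do at least one of the following.

- Raise every bias in the first group by at least $4\epsilon$. The average cost is at least $4\epsilon/3$.
- Lower every bias in the second group by at least $4\epsilon$. Each such distribution must lose mass at least $2\epsilon/h$ at the point $hn$, which costs at least $4\epsilon/h$. The average cost is at least $2\epsilon$.

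So the pair is valid. Apply Lemma 3 with $z_0=-g$, $\beta=1/2$, $\theta=0$, $W=10g$ and $q=m^{-1/(2r+2)}/10$. This gives
$$S=\Omega\Big(\frac{mrh^2}{\gamma^2}e^{-L/(2r+2)}\Big)=\Omega\Big(\frac{mt}{\gamma^2}e^{-u-25L/(tu)}\Big)=\Omega\Big(\frac{mt}{\gamma^2}e^{-26\Gamma}\Big).\qquad\square$$

### 4.2. An Upper Bound

We use the algorithms of Section 3 unchanged. Near an end of the domain they need a larger degree, as the next lemma quantifies. The coins there also have smaller variance, which offsets the cost when $t\ge L$.

**LEMMA 7.** *Suppose that $\mathcal D$ is $\epsilon$-far in $\ell_1$ and that $|c|\le1-\gamma$. If*
$$U\ge\min\Big\{n,\frac2{1-|c|+\gamma}\Big\}\qquad\text{and}\qquad r\ge\lceil3t\rceil\lceil1+\ln U\rceil,$$
*then $F(c)\ge2$.*

*Proof.* By reflection, assume $c\le0$. Put $x_i=(z_i-c)/\gamma$ and $j=\lceil3t\rceil$. Then $\gamma\kappa_r\le\gamma\kappa_j\le\epsilon/36$. We move every bias into the shifted interval
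$$[a,b]=[c-\gamma+\epsilon/8,\ c+\gamma+\epsilon/8].$$
Note that $a\le0$.

If $z_i<a$, mix $D_i$ with the point mass at $n$, giving the latter weight $(a-z_i)/(1-z_i)$. By (2.3), the cost is at most
$$2(a-z_i)\le\frac\epsilon4+2\gamma(|x_i|-1)_+\le\frac\epsilon4+\frac\epsilon{18}T_r(x_i)^2.$$

If $z_i>b$, mix $D_i$ with the point mass at $0$, giving the latter weight $(z_i-b)/(1+z_i)$. Since $1-D_i(0)\le\min\{1,n(1+z_i)/2\}$, the cost is
$$\frac{2(z_i-b)}{1+z_i}(1-D_i(0))\le U\gamma(x_i-1)\le\frac\epsilon{36}UT_j(x_i)^2.$$
Here $x_i\ge1+\epsilon/(8\gamma)$. By (2.2), $T_j(x_i)\ge2$, and hence $T_r(x_i)^2\ge4^{\lceil\ln U\rceil}T_j(x_i)^2\ge UT_j(x_i)^2$.

The average cost is therefore at most $\epsilon/4+\epsilon F(c)/18$. It must exceed $\epsilon$, which proves the lemma. □

*Proof of the upper bounds in Theorem 3.* For bounded $m$, both claimed upper bounds are $\Theta((1-\gamma)/\epsilon^2)$ in their respective ranges. By making copies as in Section 3.2, we may therefore assume $m\ge m_0$.

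If $t\ge L$ and $\gamma\ge1/2$, use the global choice. Lemma 7 applies with $U=2$ and $r=2\lceil3t\rceil$, and Lemma 5 gives Item 1.

In all other cases use the local choice, and put
$$U=\min\{n,10/v\},\qquad u=1+\ln U,\qquad r=\lceil3t\rceil\lceil u\rceil=\Theta(tu).$$
Every $c\in\mathcal C$ satisfies $v\le5(1-|c|+\gamma)$. By Lemma 7, far collections are NO instances with $\eta=1$, for degree $r$ and for every larger degree. Since $3\gamma\le v\le4$, we also have
$$1\le u\le3\ell,\qquad v=O(e^{-u}).$$
Because $v\ge\gamma$, the second term in Lemma 5 dominates the first.

If $t\ge L$ and $\gamma<1/2$, Lemma 5 uses
$$O\Big(\frac{mt^4}{\gamma^2L^3}u^4e^{-u}\Big)=O\Big(\frac m{\epsilon^2L^3}\Big)$$
samples. This bound also covers the $O(1/\gamma^2)$ preliminary samples, and completes Item 1.

Now let $t\le L$, and put $R=e^{L/(2r)}$. If $R\ge K$, apply Lemma 4. Otherwise $L=O(r)$, and we apply Lemma 5 with degree $\max\{r,\lceil L\rceil\}=O(r)$. In either case the number of samples is
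$$O\Big(\frac{mt}{\gamma^2}\cdot\frac{u^4e^{-u}}R\Big)=O\Big(\frac{mt}{\gamma^2}\exp\Big(-\frac u2-\frac L{2r}\Big)\Big).$$
By the arithmetic–geometric mean inequality, $u/2+L/(2r)=\Omega(\sqrt{L/t})$. Since $u\le3\ell$, the same quantity is also $\Omega(L/(t\ell))$. It is therefore at least $C_2\Gamma$, for an absolute constant $0<C_2\le1/2$. Finally, $\Gamma\le2L$ gives $mte^{-C_2\Gamma}\ge1$, so the preliminary samples are again within the claimed bound. □

## REFERENCES

[1] T. T. CAI AND M. G. LOW, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011), pp. 1012–1041.

[2] A. CARPENTIER, S. DELATTRE, E. ROQUAIN, AND N. VERZELEN, *Estimating minimum effect with outlier selection*, Ann. Statist., 49 (2021); arXiv:1809.08330.

[3] I. DIAKONIKOLAS AND D. M. KANE, *A new approach for testing properties of discrete distributions*, in Proceedings of FOCS, 2016; arXiv:1601.05557.

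[4] C. GAO, Y. XU, S. ZHENG, AND L. LI, *Quantum speedups for testing similar means*, arXiv:2608.00741, 2026.

[5] A. JUDITSKY AND A. NEMIROVSKI, *On nonparametric tests of positivity/monotonicity/convexity*, Ann. Statist., 30 (2002), pp. 498–527.

[6] L. KANIA, L. WASSERMAN, AND S. BALAKRISHNAN, *Testing random effects for binomial data*, arXiv:2504.13977, 2025.

[7] R. LEVI, D. RON, AND R. RUBINFELD, *Testing properties of collections of distributions*, Theory Comput., 9 (2013), pp. 295–347.

[8] R. LEVI, D. RON, AND R. RUBINFELD, *Testing similar means*, SIAM J. Discrete Math., 28 (2014); ECCC TR12-055.

[9] S. SENGE, *LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026*, arXiv:2612.01141, 2026, Section 10.18.5.

[10] G. VALIANT AND P. VALIANT, *Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs*, in Proceedings of STOC, 2011, pp. 685–694.

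[11] R. K. VINAYAK, W. KONG, G. VALIANT, AND S. KAKADE, *Maximum likelihood estimation for learning populations of parameters*, in Proceedings of ICML, 2019.

[12] Y. WU AND P. YANG, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist., 47 (2019), pp. 857–883.
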